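# Domain Adaptation of Linear Classifiers from a Gaussian Source: With a Target Margin, the Label Complexity Is Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian domain adaptation bound of Germain et al. charges the labeled source sample with the domain divergence $\beta$ times the complexity of the posterior. We determine how far this cost can be lowered for a Gaussian source labeled by a homogeneous linear classifier, when the target has little mass within distance $\gamma$ of the decision boundary. At fixed accuracy and divergence order, $\tilde O(\ln(2\beta)/\gamma)$ source labels suffice in every dimension $d$, together with $\tilde O(d/\gamma)$ unlabeled target points. For large $\beta$ and $d$, both sizes are optimal up to factors logarithmic in $1/\gamma$. Our learner is not efficient. For $\gamma=o(1/\sqrt{\ln d})$, we show that a learner accessing the target through polynomially many statistical queries of inverse-polynomial tolerance needs $\Omega(d)$ labels.

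## 1 Introduction

In unsupervised *domain adaptation* (DA), labels come from a source distribution, while the classifier is judged on a target distribution seen only through unlabeled points. The classical analyses add a distance between the two domains to the source risk [1, 2]. Germain et al. [3, 4, 5] proposed a different bound, made of the voters' disagreement on the target and of their joint error on the source, the latter multiplied by a divergence $\beta$. For linear classifiers, a small disagreement means that few target points lie near the boundary. Unlabeled data can check this property, so one may hope that it saves labels. The bound shows no such saving: its complexity term is of order $\beta\,\mathrm{KL}(\rho\|\pi)/m_s$ for $m_s$ labels. For standardized data in $\mathbb R^d$ and a posterior tuned to the margin $\gamma$, this is $\beta d/(\gamma^2m_s)$.

We show that this term can be improved drastically when the source marginal is Gaussian and the labels are given by a homogeneous linear classifier. The target is arbitrary, apart from its divergence and a small mass near the boundary. At fixed accuracy and divergence order, the number of labels drops

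$$\text{from}\quad \frac{\beta\,d}{\gamma^2}\qquad\text{to}\qquad \frac{\ln(2\beta)}{\gamma}\,\ln\frac1\gamma\,,$$

and only the unlabeled sample grows with the dimension (Th. 2). The reason is geometric. A target with bounded divergence from a Gaussian splits, without labels, into convex cells that no low-density hyperplane can cut substantially. The Gaussian measure of these cells is bounded below independently of $d$.

We then show that little further improvement is possible. For large $\beta$ and $d$, about $(\ln\beta)/\gamma$ labels are needed even if the target marginal is known (Th. 7). With $o(d)$ labels, $\Omega(d/\gamma)$ target points are needed, and the mass near the boundary must be weighted by $\Omega(1/\gamma)$ (Th. 8). Finally, for small $\gamma$, statistical query algorithms of polynomial complexity cannot obtain the saving (Th. 9).

## 2 The Setting and the Previous Results

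**Notations.** The source $\mathcal S$ and the target $\mathcal T$ are distributions on $\mathbb R^d\times\{-1,1\}$, with marginals $\mathcal S_{\mathbf X}$ and $\mathcal T_{\mathbf X}$. A learner receives $m_s$ examples from $\mathcal S$ and $m_t$ points from $\mathcal T_{\mathbf X}$, all independent. The risk of $h$ on a domain $\mathcal D$ is $\mathbf R_{\mathcal D}(h)$. We write $h_u(x)=\operatorname{sign}(u\cdot x)$, $N$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the upper tail function of a standard normal variable. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

For $q\in(1,\infty]$, let $\frac1p=1-\frac1q$ and $\beta_q(\mathcal T\|\mathcal S)=\|d\mathcal T/d\mathcal S\|_{L^q(\mathcal S)}$. By Jensen's inequality, passing to the marginals does not increase $\beta_q$. By Hölder's inequality, every event $E$ satisfies

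$$\mathcal T(E)\le\beta_q(\mathcal T\|\mathcal S)\,\mathcal S(E)^{1/p}.\tag{1}$$

We call $(\mathcal S,\mathcal T)$ a *Gaussian task* if $\mathcal S_{\mathbf X}=N$. It is *noiseless with direction $u$* if $u$ is a unit vector with $\mathbf R_{\mathcal S}(h_u)=\mathbf R_{\mathcal T}(h_u)=0$. Given $\gamma>0$, the *band mass* of a unit vector $u$ under a distribution $Q$ is

$$M_Q(u)=Q\big(|u\cdot x|\le\gamma\big).$$

**The PAC-Bayesian bound.** Let $\rho$ be a distribution on voters and $G_\rho$ its Gibbs classifier. The disagreement $\mathbf d_{\mathcal T_{\mathbf X}}(\rho)$ is the probability that two independent voters differ on a target point. The joint error $\mathbf e_{\mathcal S}(\rho)$ is the probability that both err on a source example. Hats denote empirical versions.

**Theorem 1** (Germain et al. [3, 4])**.** *For every $\rho$,*
$$\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\beta_q(\mathcal T\|\mathcal S)\,\mathbf e_{\mathcal S}(\rho)^{1/p}.$$
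*Moreover, fix a prior $\pi$ and $a,b>0$, and let $a'=\frac a{1-e^{-a}}$, $b'=\frac b{1-e^{-b}}$ and $\beta=\beta_\infty(\mathcal T\|\mathcal S)$. With probability at least $1-\delta$, for every $\rho$,*
$$\mathbf R_{\mathcal T}(G_\rho)\le\tfrac{a'}2\,\widehat{\mathbf d}_T(\rho)+b'\beta\,\widehat{\mathbf e}_S(\rho)+\Big(\frac{a'}{a\,m_t}+\frac{b'\beta}{b\,m_s}\Big)\Big(2\,\mathrm{KL}(\rho\|\pi)+\ln\tfrac2\delta\Big).$$

We quote the second inequality from [4], because the factor $\beta$ of its last term is missing in [3, Th. 5]. The algorithm DALC minimizes this bound over posteriors $\rho_w=\mathcal N(w,I)$ on linear voters, with prior $\rho_0$. Then

$$2\,\mathrm{KL}(\rho_w\|\rho_0)=\|w\|^2,\qquad \mathbf d_{\mathcal T_{\mathbf X}}(\rho_w)=\mathop{\mathbf E}_{x\sim\mathcal T_{\mathbf X}}2\,\Phi\Big(\frac{w\cdot x}{\|x\|}\Big)\Phi\Big(-\frac{w\cdot x}{\|x\|}\Big).$$

This disagreement is a smoothed band mass. On a Gaussian task with $\beta_q\le\beta$ and $d\ge4p\ln\frac\beta{\gamma\epsilon}$, every $w$ with $0<\|w\|\le\sqrt d/\gamma$ satisfies

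$$M_{\mathcal T_{\mathbf X}}(w/\|w\|)\le25\,\mathbf d_{\mathcal T_{\mathbf X}}(\rho_w)+\gamma\epsilon.\tag{2}$$

Indeed, $N(\|x\|<\sqrt d/2)\le e^{-d/4}$, so by Eq. (1) this ball has target mass at most $\gamma\epsilon$. The other points of the band have $|w\cdot x|\le2\|x\|$, and $2\Phi(2)\Phi(-2)>\frac1{25}$.

For arbitrary sources, a folklore example shows that the term $\beta\|w\|^2/m_s$ is nearly optimal. Let $\mathcal T_{\mathbf X}$ be uniform on the basis vectors $e_1,\dots,e_k$, let $\mathcal S_{\mathbf X}=(1-\frac1\beta)\delta_{e_0}+\frac1\beta\mathcal T_{\mathbf X}$, and give each $e_j$ a random label $\sigma_j$. The vector $w=\sigma\sqrt{2\ln(\beta/\epsilon)}$ makes the first bound of Th. 1 at most $\epsilon$ for $q=\infty$. Yet if $m_s\le\beta k/2$, each target point is absent from the source sample with probability at least $\frac12$, so every learner has expected risk at least $\frac14$. An assumption on the source is therefore needed.

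**Other related work.** Hanneke and Kpotufe [6] show that unlabeled target data do not improve the worst-case rates over their classes of tasks; see also [7]. For a Gaussian source, the guarantees we know of use at least order $d$ labels, both without shift [8] and with it [9].

In semi-supervised learning, Balcan and Blum [10] bound the number of labels through the covering number of the separators compatible with the unlabeled data, a quantity that must then be estimated for the distribution at hand. Other analyses assume a cluster structure [11] or an expansion property [12]. The closest result we know of is due to Cao and Vempala [13]. They recover the hyperplane in polynomial time, without labels, when the data are an affine image of a symmetric log-concave product measure with one band removed. Our targets need have no product structure, and may have many empty bands inducing different labelings. We derive the expansion property from the divergence bound instead of assuming it.

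## 3 A Dimension-Free Domain Adaptation Bound and Its Algorithm

Fix $q\in(1,\infty]$, $\beta\ge1$ and $\gamma,\epsilon\in(0,\frac14]$, and let $L=p\ln(\beta/\epsilon)$.

**Theorem 2.** *There is a learner, depending only on $(d,q,\beta,\gamma,\epsilon)$, which uses*

$$m_s\le C\,\frac L\gamma\,\ln\frac1\epsilon\,\ln\frac1{\gamma\epsilon}\qquad\text{and}\qquad m_t\le C\,\frac d{\gamma\epsilon}\,\ln\frac1{\gamma\epsilon}$$

*examples and returns a linear classifier $h_{\hat u}$ with the following property. For every Gaussian task with $\beta_q(\mathcal T\|\mathcal S)\le\beta$ and every unit vector $u$,*

$$\mathbf E\,\mathbf R_{\mathcal T}(h_{\hat u})\le C\Big(\frac{M_{\mathcal T_{\mathbf X}}(u)}\gamma+\epsilon\Big)+\beta\,\mathbf R_{\mathcal S}(h_u)^{1/p}+m_s\,\mathbf R_{\mathcal S}(h_u).$$

To compare this with Th. 1, take a noiseless task with direction $u$, a dimension $d\ge4p\ln\frac\beta{\gamma\epsilon}$, and $w=u\sqrt d/\gamma$. Eq. (2) gives

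$$\mathbf E\,\mathbf R_{\mathcal T}(h_{\hat u})\le C\big(\mathbf d_{\mathcal T_{\mathbf X}}(\rho_w)/\gamma+\epsilon\big),$$

with a number of labels that does not depend on $d$, although $\mathrm{KL}(\rho_w\|\rho_0)=d/(2\gamma^2)$. The price is the weight $1/\gamma$, which is unavoidable (Th. 8). Th. 2 concerns one learner, whereas Th. 1 certifies all posteriors. It is informative under label noise only when $\mathbf R_{\mathcal S}(h_u)$ is small compared with $\beta^{-p}$ and $1/m_s$.

**Tools.** For a convex set $\Omega$ with $N(\Omega)>0$, let $N_\Omega=N(\cdot\,|\,\Omega)$. Let $\mu_\Omega$ be its mean and $s_\Omega(u)$ the standard deviation of $u\cdot x$ under it. We use two classical facts.

* **(F1)** The linear images of $N_\Omega$ are log-concave, and $s_\Omega(u)\le\|u\|$ [14].
* **(F2)** Let a real variable $Z$ have log-concave density $f$, distribution function $F$ and standard deviation $s$. Then $f\le1/s$ and $F(\mathbf EZ)\ge1/e$ [15, Sec. 5]. Moreover, $f\ge\min(F,1-F)/(\sqrt3\,s)$ almost everywhere [16, Prop. 4.1].

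Call a distribution $Q$ *admissible* if $\beta_q(Q\|N)\le\beta$. By Eq. (1), it then satisfies

$$N(E)\le e^{-L}\ \Longrightarrow\ Q(E)\le\epsilon.\tag{3}$$

For a large enough universal constant $C_1$, define

$$K_r=C_1\Big(\frac r\gamma\,L\ln\frac1\epsilon+\ln\frac1\gamma\Big).$$

**A convex decomposition of the target.** The next lemma is the core of the proof. It replaces each target point by the Gaussian mean of a large cell. For each direction near $v$ with a light band, this preserves most labels and provides a margin. Repeatedly removing sparse cuts is the idea of expander decompositions [17], and refining a partition to expose a divergence appears in [18]. Here a skewed Hellinger affinity shows that every cut is paid for by the divergence.

**Lemma 3.** *Let $Q$ be admissible, $v$ a unit vector and $r\in[\gamma,2\pi]$. There is a finite family $\mathcal P(v,r)$ of disjoint convex cells such that:*

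*(a) every cell has $N(\Omega)\ge e^{-K_r}$;*

*(b) for every unit vector $u$ with $\|u-v\|\le r$, outside a set of $Q$-measure at most $5\epsilon+CM_Q(u)/\gamma$, each point $x$ lies in a cell $\Omega$ with*

$$h_u(x)\;u\cdot\mu_\Omega\ \ge\ \gamma+\tfrac19\,s_\Omega(u).\tag{4}$$

*Proof.* Set
$$\zeta=\frac\gamma{700\,r},\qquad\kappa=\frac{\ln(1+\zeta)}{\ln(1/\epsilon)}\le\zeta,\qquad\psi(\Omega)=\sqrt{Q(\Omega)^{1-\kappa}\,N(\Omega)}.$$

*Construction.* Start from the slabs $\{jr\le v\cdot x<(j+1)r\}$, $j\in\mathbb Z$, that meet $\{|v\cdot x|\le\sqrt{2L}\}$. There are $n_0\le4\sqrt L/\gamma$ of them. Let $K'=\ln n_0+3L/\kappa$. Call a cell *light* if $Q(\Omega)<e^{-K'}$ or $N(\Omega)<e^{-L}Q(\Omega)$.

A unit vector $u$ divides a non-light cell into three convex parts $\Omega_+,\Omega_0,\Omega_-$, on which $u\cdot x>\gamma$, $|u\cdot x|\le\gamma$ and $u\cdot x<-\gamma$ respectively. Let $t_i=Q(\Omega_i\,|\,\Omega)$ and $a_i=N(\Omega_i\,|\,\Omega)$. We say that $u$ *cuts* $\Omega$ if $u$ or $-u$ is within distance $r$ of $v$, and

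$$t_+>\epsilon,\qquad t_0<\zeta\,t_+,\qquad a_+<\tfrac34.$$

As long as some vector cuts some non-light cell, replace that cell by its three parts. In each part, the product $Q(\cdot)N(\cdot)$ is at most $1-\epsilon$ times that of the parent. On a non-light cell this product is at least $e^{-2K'-L}$. So the process ends.

Let $\mathcal P(v,r)$ consist of the final non-light cells. They have $N(\Omega)\ge e^{-K'-L}$. Since $1/\kappa\le2\ln(1/\epsilon)/\zeta$, this proves (a).

*A cut does not increase $\sum_\Omega\psi(\Omega)$.* Every cell lies in a slab of width $r$, so $s_\Omega(v)\le r/2$, and (F1) gives $s_\Omega(u)\le3r/2$. Integrating the density lower bound of (F2) over $[-\gamma,\gamma]$ yields
$$a_0\ge\frac{2\gamma}{3r}\min(a_-,a_+).$$
As $a_+<\frac34$, one of $a_-$ and $a_0$ is at least $\frac18$. In both cases,

$$a_0\ge\frac\gamma{12\,r}\,a_+\ge58\,\zeta\,a_+.\tag{5}$$

Let $\tau_i=t_i^{1-\kappa}$. We must show that $\sum_i\sqrt{\tau_ia_i}\le1$. We have

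$$\begin{aligned}
t_+\le\tau_+&\le\epsilon^{-\kappa}t_+=(1+\zeta)\,t_+,\\
\tau_0&\le\zeta^{1-\kappa}\tau_+\le\zeta^{1-\zeta}(1+\zeta)\,t_+\le2\zeta t_+,\\
\tau_-&\le t_-+\kappa(1-t_-)\le t_-+2\zeta t_+,
\end{aligned}$$

where the last line uses the concavity of $t\mapsto t^{1-\kappa}$. Hence $\sum_i\tau_i\le1+5\zeta t_+$. If $\sum_i\sqrt{\tau_ia_i}>1$, then $\sum_i(\sqrt{\tau_i}-\sqrt{a_i})^2<5\zeta t_+$. The term $i=+$ gives $a_+\ge t_+/4>0$. The term $i=0$ gives
$$a_0\le(\sqrt2+\sqrt5)^2\zeta t_+\le56\,\zeta a_+,$$
which contradicts Eq. (5).

*The cells cover most of $Q$.* By Cauchy–Schwarz and concavity, $\sum_\Omega\psi(\Omega)\le n_0^{\kappa/2}$ at the start, hence also at the end. The complement of the initial slabs has Gaussian measure at most $e^{-L}$. So does the union of the final cells with $N(\Omega)<e^{-L}Q(\Omega)$. By Eq. (3), each of these two sets has $Q$-measure at most $\epsilon$. Every other light cell satisfies
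$$\psi(\Omega)\ge Q(\Omega)\,e^{(\kappa K'-L)/2}=Q(\Omega)\,n_0^{\kappa/2}e^{L},$$
so these cells have total $Q$-measure at most $e^{-L}\le\epsilon$. Thus $\mathcal P(v,r)$ covers all but $3\epsilon$ of $Q$.

*Proof of (b).* Neither $u$ nor $-u$ cuts a cell of $\mathcal P(v,r)$. So for both vectors, $a_+<\frac34$ implies $t_+\le\epsilon+t_0/\zeta$. Discard the band of $u$ and, for both vectors, all the parts $\Omega_+$ with $a_+<\frac34$. The discarded $Q$-measure is at most $2\epsilon+(1+2/\zeta)M_Q(u)$.

Let $x\in\Omega\in\mathcal P(v,r)$ be a remaining point, and let $Z=h_u(x)\,u\cdot X$ with $X\sim N_\Omega$. Then $\Pr(Z\le\gamma)\le\frac14$. By (F2), $\mathbf EZ>\gamma$ and
$$\frac{\mathbf EZ-\gamma}{s_\Omega(u)}\ge\Pr(\gamma<Z\le\mathbf EZ)\ge\frac1e-\frac14>\frac19.\qquad\square$$

The margin in Eq. (4) is small only when the cell is thin in the direction $u$. A large cell has few thin directions, so in that case $u$ is close to a known subspace of low dimension. Thin directions of a restricted Gaussian were used for a different purpose in [19].

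**Lemma 4.** *If $N(\Omega)\ge e^{-K}$, then $\|\mu_\Omega\|^2\le2K$. Moreover, there is a subspace $V_\Omega$ of dimension at most $4K$ such that $\operatorname{dist}(u,V_\Omega)\le2s_\Omega(u)$ for all $u$.*

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance of $N_\Omega$. Gaussians maximize entropy for a given covariance, so
$$K\ge\mathrm{KL}(N_\Omega\|N)\ge\tfrac12\|\mu_\Omega\|^2+\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i).$$
All terms are nonnegative, and $\lambda-1-\ln\lambda\ge\frac12$ for $\lambda\le\frac14$. Let $V_\Omega$ be spanned by the eigenvectors with $\lambda_i\le\frac14$. Then $\dim V_\Omega\le4K$ and $s_\Omega(u)^2\ge\frac14\operatorname{dist}(u,V_\Omega)^2$. $\square$

To label a cell, we only need the sign of the single number $u\cdot\mu_\Omega$. We estimate it by an average localized with a Gaussian weight, a device taken from [20].

**Lemma 5.** *Let $u,v$ be unit vectors with $\|u-v\|\le r\le2\pi$. Let $A=I+vv^\top/r^2$ and $\xi(x,y)=y\,e^{-(v\cdot x)^2/(2r^2)}Ax$. If $x\sim N$ and $y=h_u(x)$, then $\mathbf E\,\xi=\alpha u$ with $\alpha\ge\frac1{12}$, and for every vector $\mu$,*
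$$\mathbf E\,(\xi\cdot\mu)^2\le3r\|\mu\|^2+2(u\cdot\mu)^2/r.$$

*Proof.* The weight turns $N$ into $z\,\mathcal N(0,A^{-1})$, where $z=r/\sqrt{1+r^2}$. For $X\sim\mathcal N(0,A^{-1})$, regression on $u\cdot X$ gives
$$\mathbf E\,h_u(X)X=\sqrt{2/\pi}\;\frac{A^{-1}u}{\sqrt{u^\top A^{-1}u}}.$$
Since $u^\top A^{-1}u\le\|u-v\|^2+z^2\le2r^2$, we get $\mathbf E\,\xi=\alpha u$ with $\alpha\ge(\pi(1+r^2))^{-1/2}\ge\frac1{12}$.

The weight is at most $1$, so
$$\mathbf E(\xi\cdot\mu)^2\le z\,\mu^\top A\mu\le r\|\mu\|^2+(v\cdot\mu)^2/r.$$
Finally, $(v\cdot\mu)^2\le2(u\cdot\mu)^2+2r^2\|\mu\|^2$. $\square$

**The algorithm.** Let $n_r=\lceil C_2K_r/r\rceil$, with $C_2$ a large universal constant. Let $\mathcal F$ be the family of all bands $\{|u\cdot x|\le\gamma\}$ and all sets $\{h_u\ne h_{u'}\}$, and let $\widehat T$ be the empirical target distribution. Fix a sequence of admissible distributions that is dense among them in total variation. Step 2 halves an angle at each round, as in margin-based localization [8].

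1. *Fit the target.* Take the first $Q$ of the sequence such that $Q(E)\le2\widehat T(E)+\gamma\epsilon$ and $\widehat T(E)\le2Q(E)+\gamma\epsilon$ for all $E\in\mathcal F$. If there is none, take $Q=N$. All cells below are built from $Q$.
2. *Localize.* Start with any unit vector $v$ and with $r=2^J\gamma\in[\pi,2\pi)$, where $J$ is an integer. While $r>\gamma$, do the following.
   * For each $\Omega\in\mathcal P(v,r)$, take as candidates a maximal $\frac r{16}$-separated set of unit vectors of $V_\Omega$ within distance $2r$ of $v$.
   * Draw $n_r$ fresh source examples. If some candidate has empirical risk at most $\frac r{3\pi}$, replace $v$ by it and halve $r$. Otherwise leave the loop.
3. *Vote.* Let $(v,r)$ be the final pair and $k=\lceil8\ln\frac1\epsilon\rceil$. Let $g_1,\dots,g_k$ be the averages of $\xi$ over $k$ fresh blocks of $n_r$ source examples. For $x\in\Omega\in\mathcal P(v,r)$, let $B(x)$ be the majority vote of the signs of $g_j\cdot\mu_\Omega$. Elsewhere, let $B(x)=1$.
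4. *Project.* Return a unit vector $\hat u$ that minimizes $Q(h_{\hat u}\ne B)$ up to $\epsilon$.

*Proof of Th. 2.* We have $n_r\le C(\frac L\gamma\ln\frac1\epsilon+\frac1r\ln\frac1\gamma)$. Step 2 has at most $J\le\log_2(2\pi/\gamma)$ rounds, over which $\sum1/r\le1/\gamma$. Step 3 uses $k$ blocks with $r\ge\gamma$. This gives the stated $m_s$.

Fix $u$, and suppose first that the source examples are labeled by $h_u$. Condition on the target sample, hence on $Q$.

*Step 2.* A candidate at angle $\theta$ from $u$ has source risk $\theta/\pi$. By Lemma 3(a) there are at most $e^{K_r}$ cells. By Lemma 4 and a volume argument, each provides at most $65^{4K_r}$ candidates. Call a round *correct* if all candidates with $\theta\le r/5$ pass the test and all those with $\theta>r/2$ fail it. By the multiplicative Chernoff bounds, a round is incorrect with conditional probability at most
$$e^{18K_r-c\,r\,n_r}\le e^{-K_r}\le\gamma\epsilon.$$
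So all rounds are correct, except with probability at most $J\gamma\epsilon\le2\epsilon$. Assume that they are. Then the angle between $u$ and $v$ always remains at most $r$, and so does $\|u-v\|$.

We claim that every cell of the final family satisfies

$$\gamma+\tfrac19s_\Omega(u)\ge r/576.\tag{6}$$

This is clear if $r=\gamma$. Otherwise no candidate passed the last test. Suppose that $s_\Omega(u)\le r/64$ for some cell. Then $\operatorname{dist}(u,V_\Omega)\le r/32<1$. The normalized projection of $u$ on $V_\Omega$ is thus within $r/16$ of $u$, and within $2r$ of $v$. Hence some candidate is within distance $r/8$ of $u$. Its angle with $u$ is at most $\frac\pi2\cdot\frac r8\le\frac r5$, so it passed the test, a contradiction. This proves Eq. (6).

*Step 3.* Let $x\in\Omega$ satisfy Eq. (4), so that $h_u(x)\,u\cdot\mu_\Omega\ge r/576$. By Lemmas 4 and 5 and Chebyshev's inequality,

$$\Pr\big(h_u(x)\,g_j\cdot\mu_\Omega\le0\big)\le\frac{144}{n_r}\Big(\frac{3r\|\mu_\Omega\|^2}{(u\cdot\mu_\Omega)^2}+\frac2r\Big)\le\frac{CK_r}{r\,n_r}\le\frac14.$$

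By Hoeffding's inequality, $B(x)\ne h_u(x)$ with probability at most $e^{-k/8}\le\epsilon$. With Lemma 3(b), this gives
$$\mathbf E\,Q(B\ne h_u)\le8\epsilon+CM_Q(u)/\gamma.$$

*Step 4.* The triangle inequality gives $Q(h_{\hat u}\ne h_u)\le2Q(B\ne h_u)+\epsilon$.

*Step 1.* We use the relative VC bound [21]. For a family of VC dimension $D$ and $\eta\le\frac12$, a sample of size $C(D\ln\frac1\eta+\ln\frac1\epsilon)/\eta$ has the following property with probability at least $1-\epsilon$: for every set of the family, the true and the empirical measures are each at most twice the other plus $\eta$.

The sets of $\mathcal F$ are Boolean combinations of two halfspaces, so $D=O(d)$. We take $\eta=\gamma\epsilon/2$, which gives the stated $m_t$. As $\mathcal T_{\mathbf X}$ is admissible, with probability at least $1-\epsilon$ Step 1 finds a distribution $Q$, and on $\mathcal F$ each of $Q$ and $\mathcal T_{\mathbf X}$ is at most four times the other plus $3\gamma\epsilon$. Applying this to the band of $u$ and to $\{h_{\hat u}\ne h_u\}$, we obtain

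$$\mathbf E\,\mathcal T_{\mathbf X}(h_{\hat u}\ne h_u)\le C\big(M_{\mathcal T_{\mathbf X}}(u)/\gamma+\epsilon\big).$$

*Arbitrary labels.* The source sample coincides with its relabeling by $h_u$, except with probability at most $m_s\mathbf R_{\mathcal S}(h_u)$. Moreover, $\mathbf R_{\mathcal T}(h_{\hat u})\le\mathcal T_{\mathbf X}(h_{\hat u}\ne h_u)+\mathbf R_{\mathcal T}(h_u)$, and Eq. (1) bounds the last term by $\beta\,\mathbf R_{\mathcal S}(h_u)^{1/p}$. $\square$

## 4 Lower Bounds

In this section, learners may be randomized and may return any classifier. We use a standard form of Fano's inequality, with information measured in nats.

**Lemma 6.** *Let $\sigma$ be uniform on $\{-1,1\}^k$, and suppose $I(\sigma;Z)\le k/8$. Then any estimate of $\sigma$ from $Z$ has an expected fraction of wrong coordinates at least $\frac14$.*

*Proof.* Let $\delta_j$ be the error probability on coordinate $j$. Fano's and Pinsker's inequalities give $2(\frac12-\delta_j)^2\le I(\sigma_j;Z)$. By independence, $\sum_jI(\sigma_j;Z)\le I(\sigma;Z)$. Average over $j$ and apply Jensen's inequality. $\square$

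**The number of source labels.** We first show that $\ln\beta$ and $1/\gamma$ must multiply. The divergence lets the target depend on about $\ln\beta$ hidden bits, while each source label reveals only $O(\gamma)$ nats about them.

**Theorem 7.** *Let $\gamma,\epsilon\in(0,\frac14]$, $\ell=\ln\frac1{\gamma\epsilon}$ and $k=\big\lfloor\frac{\ln(\gamma\beta^p)}{16+\ln\ell}\big\rfloor$, and assume $1\le k<d$. There is a family of noiseless Gaussian tasks with a common target marginal $Q$, with $\beta_q(\mathcal T\|\mathcal S)\le\beta$, and whose directions satisfy $M_Q(u)\le\gamma\epsilon$, such that the following holds. If $m_s\le k/(24\gamma)$, every learner, even one that knows $Q$, has expected target risk at least $\frac15$ on one of these tasks.*

*Proof.* Number the coordinates from $0$. For $\sigma\in\{-1,1\}^k$, let
$$w_\sigma=e_0+\frac\gamma{\sqrt k}\sum_{j=1}^k\sigma_je_j,\qquad u_\sigma=\frac{w_\sigma}{\|w_\sigma\|}.$$
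Let $Q=\frac1k\sum_{j=1}^kQ_j$. Under $Q_j$ the coordinates are independent, with $x_0\sim\mathcal N(0,\gamma^2/\ell)$, $(x_1,\dots,x_k)\sim\mathcal N(4\sqrt k\,e_j,I/\ell)$, and the others standard normal.

For $s<1$, the density of $\mathcal N(\mu,s^2)$ with respect to $\mathcal N(0,1)$ is at most $s^{-1}e^{\mu^2/(2-2s^2)}$. Since $\ell\ge2$,
$$\frac{dQ}{dN}\le\gamma^{-1}\ell^{(k+1)/2}e^{16k}\le\beta^p.$$
Hence $\beta_q(Q\|N)\le\|dQ/dN\|_\infty^{1/p}\le\beta$. Both domains are labeled by $h_{u_\sigma}$, so the joint divergence equals the marginal one.

Under $Q_j$, the variable $\sigma_j\,w_\sigma\cdot x$ has law $\mathcal N(4\gamma,2\gamma^2/\ell)$. As $\|w_\sigma\|\le2$,

$$Q_j(\sigma_j\,u_\sigma\cdot x\le\gamma)\le\Phi(\sqrt{2\ell})\le\gamma\epsilon/2\le\tfrac1{32}.\tag{7}$$

In particular, $M_Q(u_\sigma)\le\gamma\epsilon$.

Now draw $\sigma$ uniformly. Given its coordinate $x_0$, a source example has $y\ne\operatorname{sign}(x_0)$ with probability $\Phi(|x_0|/\gamma)\le e^{-x_0^2/(2\gamma^2)}$. The binary entropy of $t$ is at most $2\sqrt t$, so
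$$H(y\,|\,x_0)\le\frac2{\sqrt{2\pi}}\int e^{-z^2/(4\gamma^2)}\,dz\le3\gamma.$$
The source inputs and the target sample are independent of $\sigma$. So the data carry at most $m_sH(y\,|\,x_0)\le k/8$ nats about $\sigma$.

Estimate $\sigma_j$ by the prediction of the learned classifier on a fresh point from $Q_j$. By Eq. (7), the expected fraction of errors exceeds the expected target risk by at most $\frac1{32}$. By Lemma 6, this risk is at least $\frac14-\frac1{32}>\frac15$. $\square$

Fix $q$ and a sufficiently small constant $\epsilon$, and consider the noiseless Gaussian tasks with $\beta_q\le\beta$ and band mass at most $\gamma\epsilon$. Suppose that $\gamma^2\beta^p$ exceeds a large constant and that $d>p\ln\beta$. By Th. 2 and Th. 7, the least number $m_s^*$ of labels that ensures expected risk below $\frac1{20}$ satisfies

$$\frac{\ln\beta}{\gamma\,\ln\ln(4/\gamma)}\ \lesssim\ m_s^*\ \lesssim\ \frac{\ln\beta}\gamma\,\ln\frac1\gamma.$$

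**The target sample and the weight of the band.** The dimension cannot disappear from both sample sizes, even when the two domains are almost equal.

**Theorem 8.** *Let $\gamma\le\frac1{40}$. Every learner has expected target risk at least $\frac1{20}$:*

*(i) on some noiseless Gaussian task with $\beta_\infty\le\frac1{1-\gamma}$ and band mass $0$, if $m_s+2\gamma m_t\le d/8$;*

*(ii) on some noiseless Gaussian task with $\mathcal T=\mathcal S$, hence with band mass at most $\gamma$, if $m_s\le d/8$ and for any $m_t$.*

*Proof.* Let $u=\sigma/\sqrt d$, with $\sigma$ uniform on $\{-1,1\}^d$. Note that $M_N(u)\le\gamma$. In case (i), let $\mathcal T_{\mathbf X}$ be $N$ conditioned on $|u\cdot x|>\gamma$. In case (ii), let $\mathcal T_{\mathbf X}=N$.

A source example carries at most $\ln2$ nats about $\sigma$. A target point carries at most $\mathrm{KL}(\mathcal T_{\mathbf X}\|N)$ nats, which is at most $2\gamma$ in case (i) and is $0$ in case (ii). The observations are independent given $\sigma$, so their total information is at most $d/8$.

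Given the learned classifier $h$, let $\hat\sigma\in\{-1,1\}^d$ minimize $N(h\ne h_{\hat\sigma})$. The angle $\theta$ between $\hat\sigma$ and $\sigma$ satisfies
$$\theta/\pi\le2N(h\ne h_\sigma)\le2(\mathbf R_{\mathcal T}(h)+\gamma).$$
The fraction of wrong coordinates is $\sin^2(\theta/2)\le\theta/2$. Lemma 6 gives $\mathbf E\,\mathbf R_{\mathcal T}(h)\ge\frac1{4\pi}-\gamma\ge\frac1{20}$. $\square$

By part (i), a source-only learner needs $\Omega(d)$ labels, so unlabeled target data save an unbounded factor. Part (i) also shows that, with at most $d/16$ labels and at fixed accuracy, the size $m_t$ in Th. 2 is optimal up to a factor $\ln\frac1\gamma$. By part (ii), no dimension-free version of Th. 2 can weight the band mass by $o(1/\gamma)$.

**Statistical query algorithms.** A *query learner* sees its source sample in full, but accesses the target only through adaptively chosen functions $\varphi:\mathbb R^d\to[-1,1]$. Each query is answered by an arbitrary number within $\tau$ of $\mathbf E_{\mathcal T_{\mathbf X}}\varphi$. Gradient descent on the linear DALC objective is such a learner when each coordinate of the gradient of the target disagreement is known only up to $\tau$.

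The construction below belongs to the hidden-direction family of [22, 23, 24], and the counting argument is the usual one for statistical queries [25]. We additionally enumerate the source labels.

**Theorem 9.** *Let $\gamma\le\frac1{40}$, $d\ge C$ and $e^{-1/(4\gamma^2)}\le\tau\le1$. Consider a query learner with $m_s\le cd$ labels and at most $\tau^2e^{cd}$ queries. For some noiseless Gaussian task with $\beta_\infty\le3$ and band mass $0$, and some valid answers, its expected target risk is at least $\frac15$.*

*Proof.* Inner products of functions are taken in $L^2(N)$. We use the following count. Suppose that $\|\varphi\|\le1$, and that $f_1,\dots,f_n$ satisfy $\|f_i\|^2\le a$, $|\langle\varphi,f_i\rangle|\ge t$, and $|\langle f_i,f_j\rangle|\le t^2/2$ for $i\ne j$. For suitable signs, $n^2t^2\le\|\sum_i\pm f_i\|^2\le na+n^2t^2/2$. Hence

$$n\le2a/t^2.\tag{8}$$

By random choice, there is a set $\mathcal U$ of at least $e^{c_0d}$ unit vectors with pairwise $|u\cdot u'|\le\frac1{72}$, where $c_0>0$ is universal.

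Let $\chi(z)=-\operatorname{sign}\cos(\frac{\pi z}{2\gamma})$ and $\chi_u(x)=\chi(u\cdot x)$. The Fourier series of this square wave has frequencies $\omega_j=\frac{j\pi}{2\gamma}$ for odd $j\in\mathbb Z$, coefficients of modulus at most $1$, and uniformly bounded partial sums. Put
$$\eta=\sum_{j\text{ odd}}e^{-\omega_j^2/4}\le e^{-1/(2\gamma^2)}\le\tau/10.$$
For distinct $u,u'\in\mathcal U$, we have $\|\omega u+\omega'u'\|^2\ge(\omega^2+\omega'^2)/2$. Termwise integration therefore gives $|\langle1,\chi_u\rangle|\le\eta$ and $|\langle\chi_u,\chi_{u'}\rangle|\le\eta^2$.

The task with direction $u$ has the target marginal $Q_u$ of density $(1+\chi_u)/(1+\langle1,\chi_u\rangle)$ with respect to $N$. This density is at most $3$ and vanishes almost everywhere on the band. We make two observations.

* The answer $\mathbf E_N\varphi$ is valid for $Q_u$ whenever $|\langle\varphi,\chi_u\rangle|\le\tau/2$. By Eq. (8), it is invalid for at most $8/\tau^2$ vectors of $\mathcal U$.
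* Let $f_u=h_u(1+\chi_u)$. A classifier $h$ with target risk at most $\frac14$ on task $u$ has $\langle h,f_u\rangle\ge\frac13$. The function $f_u$ is an odd function of $u\cdot x$ with $\|f_u\|^2\le4$, so its Hermite expansion gives $|\langle f_u,f_{u'}\rangle|\le4|u\cdot u'|\le\frac1{18}$. By Eq. (8), a given $h$ has risk at most $\frac14$ on at most $72$ tasks.

Answer each query by $\mathbf E_N\varphi$ when this is valid, and exactly otherwise. Fix the learner's randomness and the source inputs, whose law does not depend on $u$. For each of the $2^{m_s}$ label strings, run the learner with the answers $\mathbf E_N\varphi$. Mark $u$ if, in one of these runs, an answer is invalid for $Q_u$ or the output has risk at most $\frac14$ on task $u$.

At most $2^{m_s}(8e^{cd}+72)$ vectors are marked. This is at most $|\mathcal U|/5$ for small $c$ and large $d$. If $u$ is unmarked, the actual run on task $u$ is one of the runs above, and its risk exceeds $\frac14$. Averaging over $u\in\mathcal U$ gives an expected risk at least $\frac45\cdot\frac14=\frac15$. $\square$

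For instance, take $\gamma=1/\ln d$ and $\beta_\infty\le3$. At constant accuracy, Th. 2 solves these tasks with $O(\ln d\,\ln\ln d)$ labels. A learner making polynomially many queries of inverse-polynomial tolerance needs $\Omega(d)$ labels, the same order as a learner with no target data at all.
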